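\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\vol}{vol}

\title{\bf Superlinear Convergence of\\ Polynomial-Time Path-Following Methods\\
with General Self-Concordant Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov and Tun\c{c}el proved that a polynomial-time dual path-following method converges with order $3/2$ when three conditions hold together: the solution is sharp, a certain vector is bounded along the central path, and the barrier has negative curvature. We construct a method which makes $O(\sqrt\nu\ln\frac{\nu}{\epsilon})$ Newton steps in total and can use these conditions separately. It converges Q-superlinearly under the first condition alone, and under the second alone if the central path has a limit. Under the third, it does so whenever strict complementarity holds, hence for almost every objective. The order is two for an arbitrary barrier under the first two conditions, and for a hyperbolic barrier under strict complementarity. Planar examples show that, for general barriers, sharpness can be replaced neither by strict complementarity nor by a H\"older error bound.
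\end{abstract}

\section{Introduction}

\noindent{\bf Motivation.}
The global complexity of path-following methods is known for every convex set endowed with a $\nu$-self-concordant barrier \cite{NN}. Their local theory is much more specialized. Quadratic convergence is classical in Linear Programming \cite{YGTZ}. In Semidefinite Programming, orders arbitrarily close to two are attained under strict complementarity \cite{LSZ}, which also makes the central path analytic at its endpoint \cite{Hal}. The recent paper \cite{MST} dispenses with strict complementarity by reparametrizing the weighted central paths, subject to a uniform regularity condition on the predictor. All these arguments use the algebra of a particular cone.

For more general cones, the closest result is due to Nesterov and Tun\c{c}el \cite{NT}. Their method works in the dual space, uses the maximal feasible step along a direction, and has $O(\sqrt\nu\ln\frac\nu\epsilon)$ iterations with $O(\ln\ln\frac\nu\epsilon)$ Newton steps each. Its penalty parameters eventually satisfy $\mu_{k+1}=O(\mu_k^{3/2})$, provided that the dual solution is sharp, the vector $\nabla^2F_*(s_\mu)s_*$ is bounded along the central path, and the dual barrier $F_*$ has negative curvature. Each requirement is restrictive. The first fails for a Euclidean ball, the second is hard to verify, and the third is known mainly for hyperbolic barriers \cite{Gul}.

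We show that none of the three is indispensable. One method, with $O(\sqrt\nu\ln\frac\nu\epsilon)$ Newton steps in total, has the following local behavior (Theorem~\ref{th-main}).
\begin{center}
\begin{tabular}{lll}
\hline
Barrier & Condition on the problem & Convergence\\
\hline
arbitrary & sharpness & Q-superlinear\\
arbitrary & boundedness, convergent central path & Q-superlinear\\
negative curvature & strict complementarity & Q-superlinear\\
arbitrary & sharpness and boundedness & Q-quadratic\\
hyperbolic & strict complementarity & Q-quadratic\\
\hline
\end{tabular}
\end{center}
The hypotheses of \cite{NT} imply those in each of the first four rows. Strict complementarity is weaker than sharpness, allows multiple solutions, and holds for almost every objective \cite{PT,DL}.

Some ingredients are borrowed. The tangent predictor and the gradient proximity measure are those of \cite{NT}. Our second predictor intersects almost supporting hyperplanes. This idea, which rests on semismoothness \cite{Mif}, was used by Charisopoulos and Davis \cite{CD} for minimizing sharp functions with known optimal value. Our step-size rule follows the pattern of quadratic interval refinement \cite{Abb}. The number $\kappa$ and the function $f_0$ in Section~\ref{sc-NC} imitate the multiplicity and the localization of a hyperbolic polynomial \cite{ABG,Ren}.

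\medskip\noindent{\bf Contents.}
Section~\ref{sc-Ass} introduces the problem and the assumptions. In Section~\ref{sc-Tan} we find a property of the central path that permits long tangent steps, and derive it from the boundedness condition. Sections~\ref{sc-NC} and~\ref{sc-Hyp} derive it from strict complementarity, for barriers with negative curvature and for hyperbolic barriers. In Section~\ref{sc-Ver} we predict a sharp solution from the shape of the boundary. The method and the main theorem are in Section~\ref{sc-Met}. Section~\ref{sc-Dis} contains lower bounds and an open question.

\medskip\noindent{\bf Notation and generalities.}
Let $\mathbb H$ be a real linear space of dimension $m$, and let $Q\subset\mathbb H$ be a closed convex set with nonempty interior and no straight lines. Let $f$ be a $\nu$-self-concordant barrier for $Q$, $\nu\ge1$. For $y\in\inter Q$, $h\in\mathbb H$ and $g\in\mathbb H^*$, put
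\[
\|h\|_y=\la\nabla^2f(y)h,h\ra^{1/2},\quad \|g\|_y=\la g,[\nabla^2f(y)]^{-1}g\ra^{1/2},\quad W_r(y)=\{z:\|z-y\|_y\le r\}.
\]
We use the following standard facts (see \cite{NN} and \cite[Chapter 4]{Nes}). First,
\[
|\nabla^3f(y)[h_1,h_2,h_3]|\le2\|h_1\|_y\|h_2\|_y\|h_3\|_y,\qquad\|\nabla f(y)\|_y\le\sqrt\nu,\qquad W_1(y)\subseteq Q.
\]
If $r=\|z-y\|_y<1$, then
\begin{equation}\label{eq-loc}
(1-r)\|h\|_y\le\|h\|_z\le\frac{\|h\|_y}{1-r},\qquad
\|\nabla f(z)-\nabla f(y)-\nabla^2f(y)(z-y)\|_y\le\frac{r^2}{1-r}.
\end{equation}
For any $z\in\inter Q$, with $r=\|z-y\|_y$,
\begin{equation}\label{eq-mon}
\la\nabla f(z)-\nabla f(y),z-y\ra\ge\frac{r^2}{1+r}.
\end{equation}
For any $z\in Q$ and $\lambda\in(0,1]$,
\begin{equation}\label{eq-bar}
\la\nabla f(y),z-y\ra\le\nu,\qquad f(\lambda y+(1-\lambda)z)\le f(y)+\nu\ln\tfrac1\lambda.
\end{equation}
All computations are in exact arithmetic.

\section{Central path and main assumptions}\label{sc-Ass}

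Consider the problem
\begin{equation}\label{prob}
f^*=\max\{\la b,y\ra:\ y\in Q\},\qquad b\ne0,
\end{equation}
whose optimal set $Y_*$ is assumed to be nonempty and bounded. The dual conic problem of \cite{NT} is the special case
\begin{equation}\label{eq-conic}
Q=\{y:\ s(y)\in K^*\},\qquad f(y)=F_*(s(y)),\qquad s(y)=c-A^*y,
\end{equation}
where $F_*$ is a logarithmically homogeneous barrier for the cone $K^*$.

Put $\Delta(y)=f^*-\la b,y\ra$ and $\psi_\mu=f+\frac1\mu\Delta$. The central path consists of the minimizers $y_\mu$ of $\psi_\mu$, so that $\nabla f(y_\mu)=b/\mu$. We write $\|\cdot\|_\mu$ for $\|\cdot\|_{y_\mu}$, and take $|\cdot|=\|\cdot\|_{y_1}$ as our fixed Euclidean norm. Note that $\Delta(y_\mu)\le\nu\mu$ and $\|b\|_\mu\le\sqrt\nu\mu$.

The neighborhood of the path is defined by
\[
\gamma(y,\mu)=\|\nabla\psi_\mu(y)\|_y,\qquad \N(\mu)=\{y\in\inter Q:\ \gamma(y,\mu)\le\tfrac1{10}\}.
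\]
A \emph{Newton step} for $\psi_\mu$ is $y_+=y-\frac1{1+\gamma}[\nabla^2f(y)]^{-1}\nabla\psi_\mu(y)$, where $\gamma=\gamma(y,\mu)$. By \cite[Section 4.1]{Nes},
\begin{equation}\label{eq-newton}
\psi_\mu(y_+)\le\psi_\mu(y)-\gamma+\ln(1+\gamma),\qquad\gamma(y_+,\mu)\le2\gamma^2.
\end{equation}
For $y\in\N(\mu)$, inequality \eqref{eq-mon} gives $\|y-y_\mu\|_y\le\frac\gamma{1-\gamma}$, and then \eqref{eq-loc} gives
\begin{equation}\label{eq-near}
\|y-y_\mu\|_\mu\le\tfrac54\gamma(y,\mu)\le\tfrac18.
\end{equation}

The local norms along the path are controlled by the level sets. Denote
\[
R=7\nu,\qquad Q(\mu)=\{y\in Q:\ \Delta(y)\le3\nu\mu\}.
\]

\begin{lemma}\label{lm-level}
We have $W_1(y_\mu)\subseteq Q(\mu)\subseteq W_R(y_\mu)$. If $0<\tau\le\mu$, then
\begin{equation}\label{eq-norms}
\frac1R\|h\|_\mu\le\|h\|_\tau\le R\,\frac\mu\tau\|h\|_\mu,\qquad h\in\mathbb H.
\end{equation}
\end{lemma}
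\begin{proof}
On $W_1(y_\mu)$ we have $\Delta\le2\nu\mu$. Suppose that $y_\mu+rd\in Q(\mu)$ with $\|d\|_\mu=1$ and $r>R$. Then $\la\nabla f(y_\mu),d\ra\ge-3\nu/r>-\frac12$, so $\la\nabla f(y_\mu+3d),d\ra\ge\frac14$ by \eqref{eq-mon}. Now \eqref{eq-bar} gives $r\le3+4\nu\le R$, a contradiction. Consequently, for $y_*\in Y_*$,
\[
W_1(y_\tau)\subseteq Q(\mu)\subseteq W_R(y_\mu),\qquad y_*+\tfrac\tau\mu(W_1(y_\mu)-y_*)\subseteq Q(\tau)\subseteq W_R(y_\tau).
\]
An inclusion of ellipsoids remains valid when both are centered at the origin. This proves \eqref{eq-norms}.
\end{proof}

For $\mu\le1$, the lemma gives $\Delta(y_\mu)\ge\|b\|_\mu\ge\mu|b|/R$. Hence, by \eqref{eq-near},
\begin{equation}\label{eq-gap}
\frac{|b|}{8\nu}\,\mu\le\Delta(y)\le\frac98\nu\mu,\qquad y\in\N(\mu).
\end{equation}
Thus, rates of convergence for $\mu$ are also rates for the objective.

We shall use four assumptions. None of them is in force unless it is mentioned.

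\begin{assumption}[sharpness]\label{as-sharp}
There are $y_*\in Y_*$ and $\gamma_d>0$ such that $\Delta(y)\ge\gamma_d|y-y_*|$ for all $y\in Q$.
\end{assumption}

\begin{assumption}[boundedness]\label{as-bound}
The limit $y_*=\lim_{\mu\to0}y_\mu$ exists, and for some $\sigma_d$,
\[
|\nabla f(y_\mu)+\nabla^2f(y_\mu)(y_\mu-y_*)|\le\sigma_d,\qquad\mu\in(0,1].
\]
\end{assumption}

\begin{assumption}[negative curvature]\label{as-nc}
$\nabla^3f(y)[z-y]\preceq2\nabla^2f(y)$ for all $y\in\inter Q$, $z\in Q$.
\end{assumption}

These three follow from the hypotheses of \cite{NT}. Indeed, in the case \eqref{eq-conic}, $|\cdot|$ is the norm $\|\cdot\|_G$ of that paper, so Assumption~\ref{as-sharp} is the same as there. It implies $y_\mu\to y_*$. The vector in Assumption~\ref{as-bound} equals $A\nabla^2F_*(s(y_\mu))s(y_*)$. Finally, Assumption~\ref{as-nc} follows from the inequality $\nabla^3F_*(s(y))[s(z)]\preceq0$ and the identity $\nabla^3F_*(s)[s]=-2\nabla^2F_*(s)$.

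The tangent cone to $Q$ is the same at all points of the relative interior $\ri Y_*$. Denote it by $T$, and let $T^\circ=\{g:\la g,v\ra\le0\ \ \forall v\in T\}$ be the normal cone. It contains $b$.

\begin{assumption}[strict complementarity]\label{as-sc}
$b\in\ri T^\circ$.
\end{assumption}

In Semidefinite Programming, this is the usual strict complementarity. Sharpness is the stronger condition $b\in\inter T^\circ$. For a fixed $Q$, the vectors $b$ for which a maximizer exists and Assumption~\ref{as-sc} fails form a set of Lebesgue measure zero \cite{DL}; see also \cite{PT}.

\section{Predicting along the tangent}\label{sc-Tan}

Following \cite{NT}, define
\[
p(y)=y+[\nabla^2f(y)]^{-1}\nabla f(y),\qquad p_\mu=p(y_\mu)=y_\mu-\mu y'_\mu.
\]
The last equality comes from differentiating $\nabla f(y_\mu)=b/\mu$. Since $\|p(y)-y\|_y\le\sqrt\nu$ and $Dp(y)h=2h-[\nabla^2f(y)]^{-1}\nabla^3f(y)[h](p(y)-y)$, we have
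\begin{equation}\label{eq-Dp}
\|Dp(y)h\|_y\le4\sqrt\nu\,\|h\|_y.
\end{equation}
The quality of a tangent step from $\mu$ to $t\mu$, $t\in(0,1)$, depends on the quantity
\[
e(\mu,t)=\max_{t\mu\le\tau\le\mu}\|p_\tau-p_\mu\|_\mu.
\]
We call the central path \emph{asymptotically straight} if $\lim_{\mu\to0}e(\mu,t)=0$ for each fixed $t$. By \eqref{eq-norms}, for any point $y_*$,
\begin{equation}\label{eq-e}
e(\mu,t)\le2R\sup_{\tau\le\mu}\|p_\tau-y_*\|_\tau.
\end{equation}

\begin{lemma}\label{lm-tan}
If $\gamma(y,\mu)\le\frac{t}{2000\nu^{3/2}}$ and $e(\mu,t)\le\frac t{24R}$, then $ty+(1-t)p(y)\in\N(t\mu)$.
\end{lemma}
\begin{proof}
The derivative of $(y_\tau-p_\mu)/\tau$ in $\tau$ is $(p_\mu-p_\tau)/\tau^2$. Therefore,
\[
ty_\mu+(1-t)p_\mu-y_{t\mu}=t\mu\int_{t\mu}^\mu\frac{p_\mu-p_\tau}{\tau^2}\,d\tau,
\]
and the norm $\|\cdot\|_\mu$ of this vector is at most $e(\mu,t)$. By \eqref{eq-Dp}, \eqref{eq-loc} and \eqref{eq-near}, $\|p(y)-p_\mu\|_\mu\le8\sqrt\nu\|y-y_\mu\|_\mu$. Hence, the point $u=ty+(1-t)p(y)$ satisfies
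\[
\|u-y_{t\mu}\|_\mu\le10\sqrt\nu\,\gamma(y,\mu)+e(\mu,t)\le\frac t{12R}.
\]
By \eqref{eq-norms}, $r=\|u-y_{t\mu}\|_{t\mu}\le\frac1{12}$. By \eqref{eq-loc}, $\gamma(u,t\mu)\le\frac r{(1-r)^2}<\frac1{10}$.
\end{proof}

\begin{theorem}\label{th-bound}
Under Assumption~\ref{as-bound}, the central path is asymptotically straight. If Assumption~\ref{as-sharp} holds as well, then $\|p_\mu-y_*\|_\mu\le\frac{3\nu\sigma_d}{\gamma_d}\mu$ for all $\mu\in(0,1]$.
\end{theorem}
\begin{proof}
The vector in Assumption~\ref{as-bound} is $\nabla^2f(y_\mu)(p_\mu-y_*)$. Thus,
\begin{equation}\label{eq-pB}
\|p_\mu-y_*\|_\mu^2\le\sigma_d|p_\mu-y_*|.
\end{equation}
The curve $Y(s)=y_{\exp(-s)}$, $s\ge0$, satisfies $Y'=p(Y)-Y$. By \eqref{eq-Dp} and \eqref{eq-norms}, $|Y''|\le5\nu R$. Since $Y$ has a limit and $Y''$ is bounded, $Y'\to0$. Hence $p_\mu\to y_*$, and the first statement follows from \eqref{eq-pB} and \eqref{eq-e}.

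Under Assumption~\ref{as-sharp}, $W_1(y_\mu)$ lies in a $|\cdot|$-ball of radius $3\nu\mu/\gamma_d$. So $|h|\le\frac{3\nu\mu}{\gamma_d}\|h\|_\mu$ for all $h$, and the second statement follows from \eqref{eq-pB}.
\end{proof}

\section{Negative curvature and strict complementarity}\label{sc-NC}

In this section, Assumption~\ref{as-nc} holds. For $z\in Q$, define
\[
\chi_z(y)=\la\nabla f(y),z-y\ra,\qquad y\in\inter Q.
\]
The Hessian of $\chi_z$ is $\nabla^3f(y)[z-y]-2\nabla^2f(y)$, so $\chi_z$ is concave. Its gradient is $\nabla^2f(y)(z-p(y))$. Therefore, $p(y)$ is close to $z$ when $y$ almost maximizes $\chi_z$ on a Dikin ellipsoid. We shall prove that the points of the central path have such a property.

Let $\kappa(z)$ be the upper limit of $\chi_{z'}(y)$ as $z'\to z$ in $Q$ and $y\to z$ in $\inter Q$.

\begin{lemma}\label{lm-mult}
Let $z\in Q$, $w\in\inter Q$, and $w_t=z+t(w-z)$. Then $\lim_{t\downarrow0}\chi_z(w_t)=\kappa(z)\in[0,\nu]$. The function $\kappa(\cdot)$ is constant on $\ri Y_*$.
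\end{lemma}
\begin{proof}
By \eqref{eq-bar}, $\kappa(z)\le\nu$ and $\chi_z(w_t)=-\frac t{1-t}\chi_w(w_t)\ge-\frac{\nu t}{1-t}$. Thus $\kappa(z)\ge0$. Passing to the upper limit in the inequality
\[
\chi_{z'}((1-t)y+tw)\ge(1-t)\chi_{z'}(y)+t\chi_{z'}(w),
\]
we get $\chi_z(w_t)\ge(1-t)\kappa(z)+t\chi_z(w)$. Together with the definition of $\kappa(z)$, this proves the first statement.

Since $\chi_z(w_t)=-t\frac d{dt}f(w_t)$, we also have $\kappa(z)=\lim_{t\downarrow0}f(w_t)/\ln\frac1t$. If $z,z'\in\ri Y_*$, then $z=\lambda z'+(1-\lambda)z''$ for some $z''\in Y_*$ and $\lambda\in(0,1)$. By \eqref{eq-bar}, $f(w_t)\le f(z'+t(w-z'))+\nu\ln\frac1\lambda$. Hence $\kappa(z)\le\kappa(z')$, and equality follows by symmetry.
\end{proof}

Denote this constant by $\kappa$. Here and in Section~\ref{sc-Hyp}, we place the origin in $\ri Y_*$. Then $\Delta(y)=-\la b,y\ra$, and $\inter T$ is the union of the sets $\frac1t\inter Q$, which increase as $t\downarrow0$. Let $\Pi$ be the orthogonal projector onto the linear span of $Y_*$. Note that $\la b,\Pi h\ra=0$ for all $h$.

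\begin{lemma}\label{lm-f0}
There is a finite convex function $f_0$ on $\inter T$ such that $f-f_0$ is convex on $\inter Q$, and
\begin{equation}\label{eq-f0}
f_0(\lambda v)=f_0(v)-\kappa\ln\lambda,\qquad f_0(v+w)\le f_0(v)
\end{equation}
for all $v\in\inter T$, $w\in T$, $\lambda>0$. Under Assumption~\ref{as-sc}, $f_0+\Delta$ is bounded below.
\end{lemma}
\begin{proof}
Fix $v_0\in\inter Q$. For $t\in(0,1]$, the function $f_t(v)=f(tv)-f(tv_0)$ is a $\nu$-self-concordant barrier for $\frac1tQ$. By \eqref{eq-bar}, $|\nabla f_t(v)|\le\nu/\rho$ whenever $\frac1tQ$ contains the ball of radius $\rho$ around $v$. By the Arzel\`a--Ascoli theorem, along some sequence $t\downarrow0$ these functions converge locally uniformly on $\inter T$ to a convex function $f_0$.

By Lemma~\ref{lm-mult}, $f_t(\lambda v)-f_t(v)=-\int_1^\lambda\chi_0(stv)\frac{ds}s\to-\kappa\ln\lambda$. Further, for $v\in\inter Q$, Assumption~\ref{as-nc} with $z=0$ gives
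\[
\frac d{dt}\nabla^2f_t(v)=t\left(2\nabla^2f(tv)-\nabla^3f(tv)[-tv]\right)\succeq0.
\]
Hence $f-f_t$ is convex, and so is $f-f_0$.

Let $g\in\partial f_0(v)$ and $w\in\inter T$. For $\lambda\ge1$, we have $f_0(w)\ge f_0(\lambda w)\ge f_0(v)+\la g,\lambda w-v\ra$. Letting $\lambda\to\infty$, we see that all subgradients of $f_0$ belong to $T^\circ$. This gives the inequality in \eqref{eq-f0}.

Finally, take $g\in\partial f_0(v_0)$. Under Assumption~\ref{as-sc}, $b-\lambda g\in T^\circ$ for some $\lambda>0$. Then
\[
f_0(v)+\Delta(v)\ge f_0(\lambda v)-\la g,\lambda v\ra+\kappa\ln\lambda\ge f_0(v_0)-\la g,v_0\ra+\kappa\ln\lambda.\qedhere
\]
\end{proof}

\begin{theorem}\label{th-nc}
Under Assumptions~\ref{as-nc} and~\ref{as-sc}, the central path is asymptotically straight.
\end{theorem}
\begin{proof}
Unless stated otherwise, limits are taken as $\mu\to0$. Define $\Theta(y)=\la\nabla f(y),\Pi y-y\ra$, so that $\Theta(y_\mu)=\Delta(y_\mu)/\mu$.

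\emph{Step 1: an upper bound for $\Theta$.}
If $y\in W_{1/2}(y_\mu)$ and $z\in Y_*\subseteq W_R(y_\mu)$, then $y+\frac1{4R}(y-z)\in W_1(y_\mu)\subseteq Q(\mu)$. Hence, every limit point $\bar z$ of such points $y$ satisfies $\bar z+\frac1{4R}(\bar z-z)\in Y_*$ for all $z\in Y_*$. This means that $\bar z\in\ri Y_*$. By compactness, for small $\mu$ we have $\Pi y\in Y_*$ for all $y\in W_{1/2}(y_\mu)$, and, since $\kappa(\bar z)=\kappa$,
\begin{equation}\label{eq-up}
\limsup\ \max\{\Theta(y):\ y\in W_{1/2}(y_\mu)\}\le\kappa.
\end{equation}
The set $Y_*\subseteq W_R(y_\mu)$ contains a ball of its linear span. Together with \eqref{eq-norms}, this gives a constant $C$ such that
\begin{equation}\label{eq-Pi}
\|\Pi h\|_\mu\le C\|h\|_\mu,\qquad h\in\mathbb H,\ \mu\in(0,1].
\end{equation}

\emph{Step 2: $\Theta(y_\mu)\to\kappa$.}
Put $\Psi=f_0+\Delta$, $D=f-f_0$, and
\[
U(\mu)=\psi_\mu(y_\mu)+\kappa\ln\mu=\min_{y\in\inter Q}\left[\Psi(y/\mu)+D(y)\right].
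\]
Then $\mu U'(\mu)=\kappa-\Theta(y_\mu)$, so $\liminf\mu U'(\mu)\ge0$ by \eqref{eq-up}.

Fix $M>1$, $v\in\inter T$, and $s>0$ with $sv\in\inter Q$. For small $\mu$, let $\lambda=M\mu/s$ and $y=(1-\lambda)y_\mu+\lambda sv$. By \eqref{eq-f0},
\[
\Psi\Big(\frac y{M\mu}\Big)=\Psi\Big(v+\frac{1-\lambda}{M\mu}y_\mu\Big)\le\Psi(v)+\frac\nu M.
\]
The function $D$ is convex, hence bounded below on bounded sets. Therefore,
\[
D(y)\le D(y_\mu)+\lambda(D(sv)-D(y_\mu))\le D(y_\mu)+O(\mu).
\]
On the other hand, $U(\mu)\ge\inf\Psi+D(y_\mu)$, and $\inf\Psi$ is finite by Lemma~\ref{lm-f0}. Since $v$ is arbitrary, we obtain $\limsup[U(M\mu)-U(\mu)]\le\nu/M$.

Now fix $a>1$. For every $M>a$ we have $\liminf[U(M\mu)-U(a\mu)]\ge0$, and so $\limsup[U(a\mu)-U(\mu)]\le\nu/M$. Thus, this upper limit is nonpositive. Since $\Delta(y_\tau)$ increases with $\tau$,
\[
U(a\mu)-U(\mu)=\kappa\ln a-\int_\mu^{a\mu}\frac{\Delta(y_\tau)}{\tau^2}\,d\tau\ge\kappa\ln a-(a-1)\Theta(y_{a\mu}).
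\]
Hence $\liminf\Theta(y_\mu)\ge\kappa\frac{\ln a}{a-1}$. Let $a\downarrow1$ and use \eqref{eq-up}.

\emph{Step 3: $\|p_\mu-\Pi y_\mu\|_\mu\to0$.}
For small $\mu$, we have $\|\Pi y_\mu-y_\mu\|_\mu\le R$. Let $\|h\|_\mu=r\le\frac12$. Using \eqref{eq-loc}, \eqref{eq-Pi} and $\la\nabla f(y_\mu),\Pi h\ra=0$, we get
\[
\Theta(y_\mu+h)\ge\Theta(y_\mu)+\la\nabla^2f(y_\mu)(\Pi y_\mu-p_\mu),h\ra-C'r^2,
\]
where $C'$ does not depend on $\mu$ and $h$. Maximize over $h$ and apply \eqref{eq-up} and Step~2. This gives $\limsup\|p_\mu-\Pi y_\mu\|_\mu\le C'r$, where $r$ is arbitrarily small.

\emph{Step 4: the drift along $Y_*$.}
By Step~3 and \eqref{eq-norms}, $\varepsilon_\mu=\sup_{\tau\le\mu}\|p_\tau-\Pi y_\tau\|_\mu\to0$. Since $\tau\Pi y'_\tau=\Pi(\Pi y_\tau-p_\tau)$, inequality \eqref{eq-Pi} gives $\|\Pi y'_\tau\|_\mu\le C\varepsilon_\mu/\tau$ for $\tau\le\mu$. Integrating, we find $e(\mu,t)\le(2+C\ln\frac1t)\varepsilon_\mu$.
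\end{proof}

\section{Hyperbolic barriers}\label{sc-Hyp}

If $F_*$ in \eqref{eq-conic} is a hyperbolic barrier, then $f=-\ln P$ for a polynomial $P$. This is the only property needed in the next theorem, which extends the dual part of the result of Halick\'a \cite{Hal} beyond Semidefinite Programming.

\begin{theorem}\label{th-hyp}
Let the barrier be $f=-\ln P$, where $P$ is a polynomial, and let Assumption~\ref{as-sc} hold. Then $y_\mu$ extends analytically to $\mu=0$. Its limit $y_*$ satisfies $\|p_\mu-y_*\|_\mu=O(\mu)$ on $(0,1]$.
\end{theorem}
\begin{proof}
The subspace $T\cap(-T)$ contains $Y_*$. Define
\begin{gather*}
S_\mu=\Pi+\mu(I-\Pi),\qquad L=\{h\in T\cap(-T):\ \Pi h=0\},\\
\Omega=\{v\in\inter T:\ \Pi v\in\ri Y_*\}.
\end{gather*}
The set $\Omega$ is open and convex, and its lineality space is $L$. For $v\in\Omega$, the tangent cone to $Q$ at $\Pi v$ is $T$, so $S_\mu v\in\inter Q$ for small $\mu$. By convexity, this holds uniformly on compact subsets of $\Omega$. Conversely, if $S_\mu v\in Q$ for all small $\mu$, then $v\in T$ and $\Pi v\in Y_*$, that is, $v\in\cl\Omega$.

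Write $P(S_\mu v)=\mu^k(P_0(v)+\mu P_1(v,\mu))$ with polynomials $P_0\not\equiv0$ and $P_1$. The function $g_\mu(v)=f(S_\mu v)+k\ln\mu$ is a $\nu$-self-concordant barrier for $S_\mu^{-1}Q$. By \eqref{eq-bar}, its gradient is bounded on compact subsets of $\Omega$, uniformly for small $\mu$. Its values converge at the points of $\Omega$ where $P_0\ne0$, hence they stay bounded at every point of $\Omega$. Thus, $P_0>0$ on $\Omega$, and
\[
g_\mu=g_0+\mu\phi_\mu,\qquad g_0=-\ln P_0,
\]
where $\phi_\mu(v)$ is analytic in $(v,\mu)$ near $\Omega\times\{0\}$. Since $\Delta(S_\mu v)=\mu\Delta(v)$, the point $S_\mu^{-1}y_\mu$ is the unique stationary point of the convex function $g_\mu+\Delta$.

Consider first $g_0$. Passing to the limit, we see that $\la\nabla^2g_0(v)h,h\ra<1$ implies $v+h\in\cl\Omega$. Therefore, $\ker\nabla^2g_0(v)\subseteq L$. For the same reason, $\nabla^2g_0$ is unbounded near each boundary point of $\Omega$, so $P_0$ vanishes there. By \eqref{eq-bar}, $\la\nabla g_0(v),h\ra\le\nu$ for all $h\in L$. Hence $g_0$ is constant along $L$, as is $\Delta$. Assumption~\ref{as-sc} implies $\Delta>0$ on $T\setminus(-T)$. So $\Delta$ grows linearly at infinity on $\Omega\cap L^\perp$, while $g_0$ decreases at most logarithmically. Consequently, $g_0+\Delta$ attains its minimum on an affine subspace $\bar v+L\subset\Omega$.

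Next, consider $\phi_0$ on this subspace. For $h\in L$,
\[
\mu^2\|h\|^2_{S_\mu v}=\la\nabla^2g_\mu(v)h,h\ra=\mu\la\nabla^2\phi_\mu(v)h,h\ra.
\]
Thus, the distance between two fixed points of $\bar v+L$ in the local norm of $g_\mu$ tends to zero. By \eqref{eq-loc}, the nonnegative number $\la\nabla^2\phi_0(v)h,h\ra$ is the same for all $v\in\bar v+L$. If it is zero, then $\|h\|_{S_\mu\bar v}$ is bounded as $\mu\to0$. In that case $\Pi\bar v+\varepsilon h\in Q$ for some $\varepsilon>0$. This point is optimal, so $h=\Pi h=0$. We conclude that $\phi_0$ is a strictly convex quadratic function on $\bar v+L$, and we may take $\bar v$ to be its minimizer.

For $\mu>0$, the stationarity condition is equivalent to
\[
\nabla_{L^\perp}(g_0+\Delta+\mu\phi_\mu)(v)=0,\qquad\nabla_L\phi_\mu(v)=0.
\]
These analytic equations hold at $(\bar v,0)$. Their Jacobian in $v$ at this point is block triangular, with positive definite diagonal blocks. The Implicit Function Theorem yields an analytic solution $v(\mu)$, and $y_\mu=S_\mu v(\mu)$ for small $\mu>0$. Hence $|y_\mu-\mu y'_\mu-y_*|=O(\mu^2)$, and \eqref{eq-norms} completes the proof.
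\end{proof}

\section{Predicting from the boundary}\label{sc-Ver}

Near a sharp solution, the set $Q$ resembles a cone, whatever the barrier is. We locate the vertex of this cone by intersecting $m$ almost supporting hyperplanes.

Let $y\in\N(\mu)$, $\mu\le1$, and $\delta=\mu/2$. For $j=1,\dots,m$, choose $d_j\in\mathbb H$ with
\[
\|d_j\|_y=1,\qquad\la\nabla f(y),d_j\ra\ge0,\qquad\la g_l,d_j\ra=0\quad(l<j),
\]
and compute
\[
\alpha_j=\max\{\alpha:\ y+\alpha d_j\in Q\},\qquad z_j=y+(\alpha_j-\delta)d_j,\qquad g_j=\delta\nabla f(z_j).
\]
The prediction $q=q(y,\mu)$ is the solution of the system
\begin{equation}\label{eq-q}
\la g_j,q-z_j\ra=0,\qquad j=1,\dots,m.
\end{equation}
This takes $m$ maximal steps, $m$ gradients, and $O(m^3)$ arithmetic operations.

\begin{lemma}\label{lm-probe}
For all $j$, we have
\[
1\le\alpha_j\le3\nu,\qquad\Delta(z_j)\le\tfrac32\nu\mu,\qquad\la g_j,d_j\ra\ge\tfrac12,\qquad\|g_j\|_y\le3\nu^2.
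\]
Moreover, $\|h\|_\mu\le C_1\max_j|\la g_j,h\ra|$ for all $h$, where $C_1$ depends only on $m$ and $\nu$. In particular, \eqref{eq-q} has a unique solution.
\end{lemma}
\begin{proof}
Since $W_1(y)\subseteq Q$, $\alpha_j\ge1$. If $\alpha_j>1$, then $\la\nabla f(y+d_j),d_j\ra\ge\frac12$ by \eqref{eq-mon}, so $\alpha_j\le1+2\nu$ by \eqref{eq-bar}. As $\la b,d_j\ra\ge-\mu/10$, inequality \eqref{eq-gap} gives $\Delta(z_j)\le(\frac98+\frac3{10})\nu\mu$.

The point $y+\alpha_jd_j$ is on the boundary, so $\|d_j\|_{y+\alpha d_j}\ge1/(\alpha_j-\alpha)$. Hence
\[
\la g_j,d_j\ra\ge\delta\int_0^{\alpha_j-\delta}\frac{d\alpha}{(\alpha_j-\alpha)^2}=1-\frac\delta{\alpha_j}\ge\frac12.
\]
By \eqref{eq-bar},
\begin{equation}\label{eq-supp}
\la g_j,w-z_j\ra\le\nu\delta,\qquad w\in Q.
\end{equation}
Taking $w=y+\alpha_jd_j$, we get $\la g_j,d_j\ra\le\nu$. Taking $w\in W_1(y)$, we then get $\|g_j\|_y\le\nu\alpha_j\le3\nu^2$.

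The matrix $(\la g_l,d_j\ra)$ is triangular. Its diagonal entries are at least $\frac12$, and all entries are at most $3\nu^2$ in absolute value. So the vectors $d_j$ form a basis, and the inverse matrix is bounded in terms of $m$ and $\nu$. Expanding $h$ in this basis and using $\|d_j\|_\mu\le\frac87$, we obtain the last inequality.
\end{proof}

To measure how far $Q$ is from being a cone, put the origin at a point of $Y_*$ and define
\[
V(\mu)=\ln\vol\left(\tfrac1\mu Q(\mu)\right).
\]
By convexity, the sets $\frac1\mu Q(\mu)$ grow as $\mu$ decreases, and so does $V(\mu)$. Under Assumption~\ref{as-sharp}, they all lie in the $|\cdot|$-ball of radius $3\nu/\gamma_d$, while $Q(1)$ contains a unit ball. In that case,
\begin{equation}\label{eq-V}
V(\mu)-V(1)\le V_*:=m\ln\frac{3\nu}{\gamma_d},\qquad\mu\in(0,1].
\end{equation}

\begin{theorem}\label{th-ver}
There is $c_0>0$, depending only on $m$ and $\nu$, with the following property. Let $y\in\N(\mu)$, $\mu\le1$, $t\in(0,\frac12]$, and
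\begin{equation}\label{eq-cond}
\mu+V(t\mu)-V(\mu)\le c_0t^m.
\end{equation}
Then $u=ty+(1-t)q(y,\mu)$ belongs to $\inter Q$, and $\psi_{t\mu}(u)-\psi_{t\mu}(y_{t\mu})\le\nu(2+\ln(17\nu))$.
\end{theorem}
\begin{proof}
All distances are measured in $\|\cdot\|_\mu$. Let $Q'=\frac1tQ(t\mu)\supseteq Q(\mu)$. Let $w\in Q'$ be a point at the largest distance $\omega$ from $Q(\mu)$, and put $\lambda=\frac\omega{\omega+R+1}$. The ball $(1-\lambda)w+\lambda W_1(y_\mu)$ lies in $Q'$. Since $\|w-y_\mu\|_\mu\le\omega+R$, its interior points are at distance less than $\omega$ from $w$, so they are outside $Q(\mu)$. As $Q(\mu)\subseteq W_R(y_\mu)$, we get
\[
V(t\mu)-V(\mu)\ge\ln\left(1+(\lambda/R)^m\right)\ge\frac12\left(\frac{\min\{\omega,1\}}{R(R+2)}\right)^m.
\]
Thus, for sufficiently small $c_0$, condition \eqref{eq-cond} implies
\[
\omega\le\frac12,\qquad4\nu^2C_1(\mu+\omega)\le\frac38t.
\]

Since $\Delta(z_j)\le\frac32\nu\mu$ and $2t\le1$, we have $2z_j\in Q'$. Apply \eqref{eq-supp} to the origin and to the point of $Q(\mu)$ nearest to $2z_j$. This gives
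\[
-\nu\delta\le\la g_j,z_j\ra\le\nu\delta+\omega\|g_j\|_\mu\le\nu\delta+4\nu^2\omega.
\]
By \eqref{eq-q} and Lemma~\ref{lm-probe}, $\|q\|_\mu\le\frac38t$. In view of \eqref{eq-near}, $\|u-ty_\mu\|_\mu\le t/2$. Since $tW_1(y_\mu)\subseteq Q$, the ball of radius $t/2$ around $u$ lies in $Q$, and $\Delta(u)\le2\nu t\mu$.

Finally, $\frac1ty_{t\mu}\in Q'$, so $\|y_{t\mu}-u\|_\mu\le t(R+\omega+\frac12)\le t(R+1)$. Hence, the point $u'=u+\frac1{2R+2}(u-y_{t\mu})$ is in $Q$, and $u=\frac1{2R+3}y_{t\mu}+\frac{2R+2}{2R+3}u'$. By \eqref{eq-bar}, $f(u)\le f(y_{t\mu})+\nu\ln(17\nu)$. Adding the bound for $\Delta(u)/(t\mu)$ finishes the proof.
\end{proof}

\section{The method and its rate of convergence}\label{sc-Met}

A \emph{short step} from $y\in\N(\mu)$ replaces $\mu$ by $\mu_+=\mu/(1+\frac1{10\sqrt\nu})$ and makes one Newton step for $\psi_{\mu_+}$. Since $\gamma(y,\mu_+)\le0.21$, the new point is in $\N(\mu_+)$ by \eqref{eq-newton}. Put
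\[
N=\lceil214\nu(2+\ln(17\nu))\rceil,\qquad\theta=\Big(1+\frac1{10\sqrt\nu}\Big)^{-N}\le\frac12.
\]
Given $y\in\N(\mu)$, a \emph{trial with ratio $t$} looks for a point of $\N(t\mu)$ in two ways.
\begin{itemize}
\item[(T)] Starting from $y$, make Newton steps for $\psi_\mu$ until $\gamma(\tilde y,\mu)\le\frac t{2000\nu^{3/2}}$. Accept the point $t\tilde y+(1-t)p(\tilde y)$ if it is in $\N(t\mu)$.
\item[(B)] Otherwise, let $u=ty+(1-t)q(y,\mu)$. If $u\in\inter Q$, make at most $N$ Newton steps for $\psi_{t\mu}$ from $u$, and accept the first point that is in $\N(t\mu)$.
\end{itemize}
The trial \emph{succeeds} if a point is accepted. Outside $\N(t\mu)$, a Newton step decreases $\psi_{t\mu}$ by more than $\frac1{214}$. So, by Lemma~\ref{lm-tan} and Theorem~\ref{th-ver}, the trial succeeds if either $e(\mu,t)\le\frac t{24R}$ or \eqref{eq-cond} holds.

\begin{equation}\label{met}
\fbox{\parbox{0.84\textwidth}{
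\centerline{\bf Path-following method with two predictors}
\medskip
{\bf 1.} Set $\mu_0=1$ and take $y^0\in\N(1)$. Set $t_0=\mu_1=\theta$, and get $y^1\in\N(\mu_1)$ by $N$ short steps.

\medskip
{\bf 2.} For $k\ge1$, starting from the pair $(y^k,\mu_k)$:

\smallskip
\quad a) Set $t=t_{k-1}^2$.

\quad b) While $t<\theta$ and the trial with ratio $t$ fails, replace $t$ by $\sqrt t$.

\quad c) Set $t_k=t$ and $\mu_{k+1}=t_k\mu_k$.

\quad d) If $t_k<\theta$, let $y^{k+1}$ be the accepted point.

\quad\phantom{d)} If $t_k=\theta$, get $y^{k+1}$ by $N$ short steps.
}}
\end{equation}
As in \cite{NT}, the initial point is regarded as given. If an accuracy $\epsilon\in(0,1]$ is prescribed, we stop as soon as we have a point of $\N(\mu)$ with $2\nu\mu\le\epsilon$, possibly between two short steps. An evaluation of $\gamma$ or $p$ is counted as a Newton step. The point $q$ does not depend on $t$, so it is computed at most once per iteration. The method does not need to know which assumptions hold.

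\begin{theorem}\label{th-main}
For every $\nu$-self-concordant barrier, method \eqref{met} finds $y\in Q$ with $\Delta(y)\le\epsilon$ in $O(\sqrt\nu\ln\frac{2\nu}\epsilon)$ Newton steps, with an absolute constant. Moreover, the following statements hold.
\begin{enumerate}
\item We have $\mu_{k+1}/\mu_k\to0$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] Assumption~\ref{as-sharp} holds;
\item[\rm(b)] Assumption~\ref{as-bound} holds;
\item[\rm(c)] Assumptions~\ref{as-nc} and~\ref{as-sc} hold.
\end{itemize}
In these cases, the total number of Newton steps, gradients and maximal steps is $o(\ln\frac1\epsilon)$.
\item In case {\rm(a)}, there is $C$ depending only on $m$, $\nu$ and $\gamma_d$ such that
\[
\mu_k\le(C/k)^{k/(2m+1)},\qquad k\ge1.
\]
\item We have $\mu_{k+1}=O(\mu_k^2)$, with one trial per iteration for all large $k$, in each of the following cases:
\begin{itemize}
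\item[\rm(d)] Assumptions~\ref{as-sharp} and~\ref{as-bound} hold;
\item[\rm(e)] $f=-\ln P$ for a polynomial $P$, and Assumption~\ref{as-sc} holds.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
We have $t_k=\theta^{i_k}$, where $i_k$ is a power of two. Call an iteration $k\ge1$ \emph{regular} if $t_k=t_{k-1}^2$. If it is not regular, then $t_k\ge t_{k-1}$, and the trials with ratios $t_{k-1}^2$ and $t_k^2$ (possibly the same trial) have failed.

\emph{Complexity.} By \eqref{eq-newton}, a trial with ratio $\theta^i$ takes $O(N+\ln i)$ Newton steps. Iteration $k$ has at most $1+\log_2i_{k-1}$ trials. So its cost is
\begin{equation}\label{eq-cost}
O\big((N+\ln i_{k-1})(1+\ln i_{k-1})\big)\le O(Ni_{k-1})\le O\Big(\sqrt\nu\ln\frac{\mu_{k-1}}{\mu_k}\Big),
\end{equation}
because $\ln\frac1\theta\ge\frac N{11\sqrt\nu}$. This iteration is started only if $\mu_k>\frac\epsilon{2\nu}$. Summing over $k$ and adding the initial short steps, we get the announced bound. The accuracy follows from \eqref{eq-gap}. If $t_k\to0$, then $i_k\to\infty$, and the work of iteration $k$, including the computation of $q$, is $o(i_{k-1})$ by the first expression in \eqref{eq-cost}. The total work is then $o(\ln\frac1\epsilon)$.

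\emph{Case (a).} If iteration $k$ is not regular, then \eqref{eq-cond} fails for the ratio $t_k^2$:
\[
c_0t_k^{2m}<\mu_k+V(t_k^2\mu_k)-V(\mu_k).
\]
Fix a value $t$, and consider the non-regular iterations with $t_k=t$. If $k<k'<k''$ are three of them, then $\mu_{k''}\le t^2\mu_k$. So the intervals $(t^2\mu_k,\mu_k]$ cover each point at most twice. By \eqref{eq-V} and $\sum_k\mu_k\le2$, the sum of $t_k^{2m}$ over these iterations is at most $2(1+V_*)/c_0$. The possible values of $t$ add up to at most one. Hence, the sum of $t_k^{2m+1}$ over all non-regular iterations obeys the same bound. For regular iterations, $t_k^{2m+1}\le\frac12t_{k-1}^{2m+1}$. Applying these estimates to partial sums, we obtain
\[
\sum_{k\ge0}t_k^{2m+1}\le C:=1+\frac{4(1+V_*)}{c_0}.
\]
In particular, $t_k\to0$. Statement 2 follows from $\mu_k=t_0\cdots t_{k-1}$ and the inequality between the geometric and arithmetic means.

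\emph{Cases (b) and (c).} By Theorems~\ref{th-bound} and~\ref{th-nc}, the central path is asymptotically straight. Fix $\bar t>0$. Only finitely many ratios $t\ge\bar t$ can occur, and for large $k$ a trial with any of them succeeds. Then either iteration $k$ is regular or $t_k^2<\bar t$. Thus, $t_k\le\max\{\theta t_{k-1},\bar t^{1/2}\}$, and $\limsup t_k\le\bar t^{1/2}$. Since $\bar t$ is arbitrary, $t_k\to0$.

\emph{Cases (d) and (e).} By Theorems~\ref{th-bound} and~\ref{th-hyp}, $\|p_\mu-y_*\|_\mu\le c_1\mu$ on $(0,1]$ for some $c_1$. In view of \eqref{eq-e}, every trial with $t\ge48R^2c_1\mu_k$ succeeds. Put $\varrho_k=t_{k-1}^2/\mu_k$, so that $\varrho_{k+1}=t_k/\mu_k$. At a regular iteration, $\varrho_{k+1}=\varrho_k$. At a non-regular one, $\varrho_k<48R^2c_1$ and $\varrho_{k+1}\ge\varrho_k/\theta$. Hence, there are only finitely many non-regular iterations. After the last of them, $\varrho_k$ equals a constant $\varrho$, and $\mu_{k+1}=\varrho\mu_k^2$.
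\end{proof}

\begin{remark}\label{rm}\rm
In cases (b)--(e), the proof uses only part (T) of the trial. There one can omit (B), compute no maximal steps, and take $N=\lceil\ln(3\nu)\rceil$. In case (a), one can omit (T). Iteration $k$ has at most $2+\log_2(i_{k-1}/i_k)$ trials, so $K$ iterations have at most $2K$. For fixed $m$, $\nu$ and $\gamma_d$, this variant needs $O(\ln\frac1\epsilon/\ln\ln\frac1\epsilon)$ Newton steps, gradients and maximal steps altogether. Bounds of this shape are known for the univariate Newton method in fractional optimization \cite{WYZ}. Our constant $1/c_0$ is of order $(2\nu)^{O(m^2)}$, so in high dimension Statement~2 is only of asymptotic interest.
\end{remark}

\section{Discussion}\label{sc-Dis}

\subsection{Lower bounds in the plane}

Consider deterministic methods which know $b$, $\nu$ and an interior point, and learn the problem from the following oracle. A call consists of a point $y$ and a direction $d$. The oracle either reports that $y\notin\inter Q$, or returns $f(y)$, $\nabla f(y)$, $\nabla^2f(y)$, and the maximal feasible step from $y$ along $d$. The output of a method counts as a call. Let $\Delta_k$ be the smallest value of $\Delta$ at the feasible query points and endpoints of steps in the first $k$ calls.

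\begin{theorem}\label{th-low}
Let $\alpha\in(0,1)$. For every such method, there are two problems with $m=2$ and $\nu=676$ having the following properties for some constant $C$ and all $k\ge1$.
\begin{enumerate}
\item The first satisfies Assumption~\ref{as-sc} and the error bound $|y-y_*|=O(\Delta(y)^\alpha)$ on $Q$, and $\Delta_k\ge e^{-Ck}$.
\item The second satisfies Assumption~\ref{as-sharp}, and $\Delta_k\ge(k+1)^{-Ck}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{A family of sets.} Let $g$ be continuous and increasing on $[0,1]$ and smooth on $(0,1]$, with $g(0)=0$. Suppose that $a=-g''$ satisfies
\begin{equation}\label{eq-g}
0<w^2a(w)\le g(w),\qquad\tfrac13a(w)\le-wa'(w)\le2a(w).
\end{equation}
Define $\eta_1=\frac12$, $h_j=\eta_j^2a(\eta_j)/48$, and $\eta_{j+1}=g^{-1}(h_j/64)$. By concavity, $\eta_{j+1}/\eta_j\le g(\eta_{j+1})/g(\eta_j)\le1/3072$. Hence $a(\eta_{j+1})\ge2a(\eta_j)$. For a sequence of signs $s_j=\pm1$, put
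\[
\zeta_j(w)=h_j(1-w/\eta_j)_+^4,\qquad\zeta=\sum_js_j\zeta_j.
\]
Since $\sum_{\eta_j>w}a(\eta_j)\le2a(w)$, we have $|\zeta''|\le a/2$ and $|\zeta'''|\le a/w$. Therefore, the functions $\rho_\pm(x,w)=g(w)\pm(x-\zeta(w))$ are concave, and $|\partial_w^3\rho_\pm|\le\frac6w|\partial_w^2\rho_\pm|$. We minimize $w$ on the set
\[
Q=\{(x,w):\ 0\le w\le1,\ \rho_+\ge0,\ \rho_-\ge0\},
\]
starting from $(0,\frac34)$. Here $\Delta=w$ and $y_*=(\zeta(0),0)$. Integrating the bound for $\zeta''$ from $w$ to $1$, we get $|\zeta'|\le g'/2$. So, for $0\le w\le1$,
\begin{equation}\label{eq-sand}
|x-\zeta(0)|\le\tfrac12g(w)\quad\Longrightarrow\quad(x,w)\in Q\quad\Longrightarrow\quad|x-\zeta(0)|\le\tfrac32g(w).
\end{equation}

\emph{The barrier.} Let $F=-\ln(\rho_+\rho_-w(1-w))$. For $\rho=\rho_\pm$ and a direction $d=(d_x,d_w)$, put $\xi=D\rho[d]/\rho$ and $\beta=-D^2\rho[d,d]/\rho\ge0$. The first two derivatives of $-\ln\rho$ along $d$ are $-\xi$ and $\xi^2+\beta$. The absolute value of the third is at most $2|\xi|^3+3|\xi|\beta+6\beta|d_w|/w$. Hence, along $d$, we have $|F'''|\le26(F'')^{3/2}$ and $(F')^2\le4F''$. Thus, $f=169F$ is a $676$-self-concordant barrier.

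\emph{Choice of the signs.} For $0\le w\le\eta_{j+1}$, we have $\zeta_j(w)\ge h_j/16$, while $g(w)+\sum_{l>j}h_l\le2g(\eta_{j+1})=h_j/32$. So, at each point of $Q$ with $w\le\eta_{j+1}$, the sign of $x-\sum_{l<j}s_l\zeta_l(w)$ equals $s_j$. Therefore, given $s_1,\dots,s_{j-1}$ and one point with $w\le\eta_{j+1}$, we can choose $s_j$ so that this point is outside $Q$ for all choices of the later signs.

Do this at the $j$th call. If the query point has $w\le\eta_{j+1}$, exclude it. Otherwise, exclude the point where the query ray meets the line $w=\eta_{j+1}$, if there is one. The later signs affect $Q$ and $f$ only below this line. Hence, they do not affect the answer, and $\Delta_k>\eta_{k+1}$ for all $k$.

\emph{Choice of $g$.} The function $g(w)=w^\alpha$ satisfies \eqref{eq-g}, and $\eta_j$ is then a geometric sequence. By \eqref{eq-sand}, the error bound holds and $T$ is a half-plane. This proves the first statement.

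For the second, take $g(w)=w(1-1/\ell)$ with $\ell=\ell(w)=4+\ln\frac1w$. Then $a=\frac{\ell+2}{w\ell^3}$ and $-\frac{wa'}a=\frac{\ell^2-6}{\ell^2+2\ell}$, so \eqref{eq-g} holds. Since $g(w)\le w$, the solution is sharp by \eqref{eq-sand}, and $\eta_{j+1}\ge\eta_j/(3072\,\ell(\eta_j)^2)$. Thus $\ell(\eta_{j+1})\le\ell(\eta_j)+2\ln\ell(\eta_j)+9$, which gives $\ell(\eta_j)=O(j\ln(j+1))$.
\end{proof}

By the first statement, negative curvature cannot be dropped from case (c) of Theorem~\ref{th-main}, and sharpness in case (a) cannot be relaxed to an error bound with any exponent below one. By the second, the estimate in Remark~\ref{rm} has the optimal order in $\epsilon$.

\subsection{Scope of the assumptions}

Take $Q=\mathbb R_+$, $b=-1$, and $f(y)=-\ln y-\sum_{j\ge1}2^{-j}\ln(y+4^{-j})$. This barrier has negative curvature, and the solution is sharp. However, $f'(y)+yf''(y)=-\sum_j8^{-j}(y+4^{-j})^{-2}$ is unbounded as $y\to0$. So cases (a) and (c) apply, although Assumption~\ref{as-bound} fails.

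Two planar problems without a sharp solution are discussed in \cite{NT}. One is the maximization of a linear function over the disc. It is covered by case (e), and the convergence is quadratic. The other is the minimization of $w$ subject to $w\ge x^2$ and $x\ge0$. It violates strict complementarity, and Theorem~\ref{th-main} gives only a linear rate for it. We leave the following question open: \emph{is there a polynomial-time method that converges superlinearly for every barrier with negative curvature and every objective with a nonempty bounded optimal set?}

\end{document}
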